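\documentclass{article}
\usepackage{amsmath,amssymb}

\title{Accurate computations with Said--Ball--Vandermonde matrices in quasi-linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known accurate method for Said--Ball--Vandermonde systems of order $N$, with increasing nodes in $(0,1)$, uses a bidiagonal factorization of the inverse and has quadratic cost. We replace it by a cancellation-free factorization with $O(N\log N)$ node-dependent parameters, and show how to compute and apply it in quasi-linear time. In floating point arithmetic with unit roundoff $u=2^{-L}$, without overflow or underflow and with $Nu\log^2N$ small, $Ax=b$ is solved in $O(NL^2\log^2N)$ operations with componentwise error $O(Nu\log N)\,|A^{-1}||b|$. This gives high relative accuracy when $b$ alternates in sign. The result extends, with $O(NL^4\log N)$ operations, to every totally positive polynomial basis on $[0,1]$, once a table depending only on the basis and on $u$ has been computed.
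\end{abstract}

\section{Introduction}

Totally positive matrices are often very ill conditioned, and yet their structure permits accurate computations. The classical example is the Bj\"orck--Pereyra algorithm for Vandermonde systems \cite{BP}. Higham \cite{HIG87} proved that, for nonnegative increasing nodes, its error is bounded componentwise by a small multiple of $|A^{-1}||b|$. Koev \cite{KOEV05,KOEV07} later showed that linear systems, eigenvalues and singular values of a nonsingular totally positive matrix $A$ can be treated accurately once its bidiagonal decomposition $\mathcal{BD}(A)$ is known accurately.

The Said--Ball basis \cite{SAID} is a normalized totally positive basis used in geometric design \cite{GS,DP06}. Extending their work on the Bernstein basis \cite{MM07}, Marco and Mart\'{\i}nez \cite{MM10} factored the inverse of its collocation matrix of order $N$ into $2N-1$ bidiagonal and diagonal matrices. They computed the factors to high relative accuracy in $O(N^2)$ operations, and obtained a linear solver of the same cost.

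Later work has treated rectangular matrices and error analysis \cite{MM16}, rational bases \cite{DP13}, Gram matrices \cite{MPR}, Vandermonde-type matrices of arbitrary rank \cite{DKM}, and general bases by means of symmetric functions \cite{DM}. A bidiagonal decomposition has $N^2$ parameters, so a solver that forms it has at least quadratic cost. Nearly linear numerical methods for Vandermonde systems exist \cite{PAN}, but they rest on normwise approximations, which do not control small components of the solution.

In this work we remove the quadratic cost and keep the componentwise accuracy. We assume increasing nodes in $(0,1)$ and the floating point model of Section 2, with unit roundoff $u=2^{-L}$ and $Nu\log^2N$ small. For the Said--Ball basis we factor $A^{-1}$, without cancellation, into $O(\log N)$ structured matrices. The factors are computed to high relative accuracy, and $Ax=b$ is solved with
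$$|\widehat x-x|\le O(Nu\log N)\,|A^{-1}||b|,$$
in a total of $O(NL^2\log^2N)$ operations. For every other totally positive polynomial basis on $[0,1]$ the same bound is reached in $O(NL^4\log N)$ operations, using a precomputed table that does not depend on the nodes or on $b$. For a prescribed accuracy $\varepsilon$ it suffices to take $L=O(\log(N/\varepsilon))$, whatever the condition number. We know of no earlier subquadratic solver with such a componentwise bound, even for ordinary Vandermonde matrices.

Several ingredients come from elsewhere. The factorization is a matrix form of interpolation by a product tree \cite[Ch.~10]{GG}. The search for row maxima is the usual one for monotone matrices \cite{AKMSW}. We also use expansions of multipole type \cite{GR} and cross approximation \cite{BEB}. Exponential scaling before a fast Fourier transform appears in \cite{VDH} (see also \cite{BUI}), where the error is measured against a Newton polygon, and in \cite{PLK}, for Poisson binomial tails. Imbach and Moroz \cite{IM} solved the related problem of accurate polynomial evaluation in quasi-linear time.

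Interpolation requires the product of a totally positive matrix by an \emph{arbitrary} vector, with a componentwise error bound. Our main task is to show that, among the blocks of the matrix that matter for a given vector, few are hard to apply.

Section 2 collects the preliminary results, and Section 3 contains the factorization. The algorithms for the factors are developed in Section 4. The main result, Theorem 5.1, is proved in Section 5, and Section 6 discusses its scope.

\section{Basic results on total positivity}

Indices start at $0$, logarithms are binary, and absolute values and inequalities of matrices are entrywise. We put $N=n+1\ge2$ and $\Sigma=\operatorname{diag}((-1)^i)$.

We use binary floating point arithmetic in which $+,-,\times,/$ and square roots have relative error at most $u=2^{-L}$. Comparisons and scalings by powers of two are exact, and there is no overflow or underflow. The nodes and the data are floating point numbers. Costs count these operations and operations on indices. Throughout,
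\begin{equation}
Nu\log^2N\le\gamma, \tag{2.1}
\end{equation}
where $\gamma>0$ is a sufficiently small absolute constant. In particular $\log N\le L$. All constants in $O(\cdot)$ are absolute.

A matrix is \emph{totally positive} (TP) if its minors are nonnegative, and \emph{strictly totally positive} (STP) if they are positive. We need the following facts \cite[Chs.~1, 2]{PIN}. If $X$ is nonsingular and TP, then its diagonal is positive and $\Sigma X^{-1}\Sigma$ is TP. Every TP matrix, square or not, is a limit of STP matrices. Finally, let $\Delta(R,C)$ denote the minor of a matrix with row set $R$ and column set $C$, both taken in increasing order. For $i<i'$ outside $R$ and $j<j'$ outside $C$, Sylvester's identity states that
\begin{equation}
\begin{split}
&\Delta(R\cup i,C\cup j)\Delta(R\cup i',C\cup j')-\Delta(R\cup i,C\cup j')\Delta(R\cup i',C\cup j)\\
&\qquad=\Delta(R,C)\,\Delta(R\cup\{i,i'\},C\cup\{j,j'\}).
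\end{split}\tag{2.2}
\end{equation}

We call a square matrix \emph{admissible} if its entries and its minors of order two are nonnegative and its diagonal is positive.

\medskip\noindent{\bf Lemma 2.1.} {\it The positive entries in row $i$ of an admissible matrix $X$ fill an interval $[\alpha_i,\beta_i]$ containing $i$. The sequences $\alpha_i$ and $\beta_i$ are nondecreasing.}

\medskip\noindent{\bf Proof.} Let $X_{ij}=0$ with $j>i$. For $j'>j$ we have $X_{ij'}X_{jj}\le X_{ij}X_{jj'}=0$, and for $i'<i$ we have $X_{i'j}X_{ii}\le X_{i'i}X_{ij}=0$. Thus a zero above the diagonal propagates to the right and upwards. In the same way, a zero below it propagates to the left and downwards. $\Box$

\medskip
Let $X$ have nonnegative minors of order two. A \emph{rectangle} is a product $\Omega=[i_0,i_1]\times[j_0,j_1]$ of index intervals. It is \emph{positive} if $X$ is positive on it, and then its \emph{cross ratio} is
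$$\chi(\Omega)=\frac{X_{i_0j_0}X_{i_1j_1}}{X_{i_0j_1}X_{i_1j_0}}.$$
This number is invariant under positive row and column scalings. It is the product of the cross ratios of the contiguous $2\times2$ blocks in $\Omega$, each of which is at least $1$. Consequently
\begin{equation}
\chi(Q_1)\cdots\chi(Q_r)\le\chi(\Omega)\quad\text{for disjoint rectangles }Q_1,\dots,Q_r\subset\Omega. \tag{2.3}
\end{equation}
It also follows that the \emph{normalization} of $X$ on $\Omega$, defined by
$$Z_{ij}=\frac{X_{ij}X_{i_0j_0}}{X_{ij_0}X_{i_0j}},$$
has all its entries in $[1,\chi(\Omega)]$.

For index sets of the same size, $R\le R'$ means that their increasing enumerations satisfy this inequality term by term.

\medskip\noindent{\bf Lemma 2.2.} {\it Let $R_1\le R_2\le\cdots$ and $C_1\le C_2\le\cdots$ be sets of $k$ rows and of $k$ columns of an STP matrix. Then the matrix $(\Delta(R_a,C_b))_{a,b}$ has nonnegative minors of order two.}

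\medskip\noindent{\bf Proof.} If $R\le R'$, we can pass from $R$ to $R'$ by repeatedly adding $1$ to the last element that is still too small. Refine both chains in this way and delete repetitions. By (2.2), the contiguous $2\times2$ blocks of the refined matrix have cross ratio at least $1$. Hence so do all its rectangles. $\Box$

\section{Factorization of the inverse}

Let $m=\lfloor(n-1)/2\rfloor$ and $c_i=\binom{\lfloor n/2\rfloor+i}{i}$. The \emph{Said--Ball basis} of the space $\Pi_n$ of polynomials of degree at most $n$ consists of
$$s_i^n(t)=c_it^i(1-t)^{n-m},\qquad s_{n-i}^n(t)=s_i^n(1-t),\qquad 0\le i\le m,$$
together with $s_{n/2}^n(t)=c_{n/2}t^{n/2}(1-t)^{n/2}$ when $n$ is even.

More generally, a basis $(\varphi_0,\dots,\varphi_n)$ of $\Pi_n$ is \emph{totally positive} on $[0,1]$ if all its collocation matrices at increasing nodes of $[0,1]$ are TP. Put $B_j(t)=t^j(1-t)^{n-j}$ and write
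$$(\varphi_0,\dots,\varphi_n)=(B_0,\dots,B_n)K,\qquad M=\Sigma K^{-1}\Sigma.$$
Carnicer and Pe\~na \cite{CP} proved that the basis is totally positive if and only if $K$ is TP. In that case $M$ is nonsingular and TP.

We fix nodes $0<t_0<\dots<t_n<1$ and put $A=(\varphi_j(t_i))$. For the Said--Ball basis, $A$ is the \emph{SB--Vandermonde matrix}.

\medskip\noindent{\bf Proposition 3.1.} {\it For the Said--Ball basis the nonzero entries of $M$ are
$$M_{ik}=M_{n-i,n-k}=\frac{1}{c_i\,(m-i)!}\cdot\frac1{(i-k)!}\cdot(m-k)!,\qquad 0\le k\le i\le m,$$
and, when $n$ is even, $M_{n/2,n/2}=1/c_{n/2}$.}

\medskip\noindent{\bf Proof.} For $k\le m$, expanding $(1-t)^{m-k}$ gives
$$B_k(t)=t^k(1-t)^{m-k}(1-t)^{n-m}=\sum_{i=k}^m(-1)^{i-k}\binom{m-k}{i-k}\frac{s_i^n(t)}{c_i}.$$
The columns $n-k$ follow on replacing $t$ by $1-t$. The middle column is immediate. $\Box$

\medskip
Build a binary tree of index intervals as follows. Level $0$ is $\{0,\dots,n\}$. An interval $S$ with at least two elements is split into consecutive parts $S',S''$ whose sizes differ by at most one, and singletons are kept. At level $\ell=\lceil\log N\rceil$ only singletons remain. Define
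$$P_S(z)=\prod_{k\in S}\bigl(t_k+(1-t_k)z\bigr),\qquad w_i=\prod_{k\ne i}|t_i-t_k|.$$
The roots of $P_S$ are real and negative. Its coefficients are therefore positive and, by Newton's inequalities, log-concave.

For $1\le\nu\le\ell$, let $T_\nu$ be block diagonal, with one block for each interval $S$ of level $\nu-1$. The block of a singleton is $1$. Otherwise it is the matrix, in monomial bases, of
\begin{equation}
(f',f'')\longmapsto f'P_{S''}+f''P_{S'},\qquad \deg f'<|S'|,\quad \deg f''<|S''|. \tag{3.1}
\end{equation}

\medskip\noindent{\bf Theorem 3.2.} {\it For every totally positive basis of $\Pi_n$ on $[0,1]$,
\begin{equation}
A^{-1}=\Sigma\,M\,T_1T_2\cdots T_\ell\,D^{-1}\,\Sigma,\qquad D=\operatorname{diag}(w_0,\dots,w_n). \tag{3.2}
\end{equation}
The factors between the two matrices $\Sigma$ are nonnegative, and their product is $|A^{-1}|$. The matrix $M$ does not depend on the nodes. The other factors are determined by $O(N\log N)$ numbers.}

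\medskip\noindent{\bf Proof.} We have $A=BK$ with $B=(B_j(t_i))$. Column $i$ of $B^{-1}$ contains the coordinates in the basis $(B_j)$ of the Lagrange polynomial
$$(-1)^{n-i}w_i^{-1}\prod_{k\ne i}(t-t_k).$$
Since $t-t_k=(1-t_k)t-t_k(1-t)$, it follows that $(-1)^{i+j}w_i(B^{-1})_{ji}$ is the coefficient of $z^j$ in $\prod_{k\ne i}(t_k+(1-t_k)z)$.

For a vector $y$, consider the polynomials
$$f_S=\sum_{i\in S}y_i\prod_{k\in S\setminus\{i\}}(t_k+(1-t_k)z).$$
They satisfy $f_{\{i\}}=y_i$ and $f_S=f_{S'}P_{S''}+f_{S''}P_{S'}$. Hence $T_1\cdots T_\ell\,y$ is the coefficient vector of $f_{\{0,\dots,n\}}$, which shows that $\Sigma B^{-1}\Sigma=T_1\cdots T_\ell D^{-1}$. This proves (3.2). The polynomials $P_S$ of one level have at most $2N$ coefficients in all. $\Box$

\section{The algorithm}

Direct evaluation of the factors in (3.2) would still cost $O(N^2)$ operations. In this section we compute and apply them in quasi-linear time.

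\subsection{Products of differences}

{\bf Proposition 4.1.} {\it After $O(NL\log N)$ preliminary operations, any product $\prod_{k\in I}|t_i-t_k|$, where $I$ is an index interval not containing $i$, can be computed in $O(L^2\log N)$ operations with relative error $O(|I|u\log N)$.}

\medskip\noindent{\bf Proof.} The interval $I$ is a disjoint union of $O(\log N)$ intervals $S$ of the tree. Let $e$ be the endpoint of $S$ nearest to $i$. For $k\in S$,
$$|t_i-t_k|=z+q_k,\qquad z=|t_i-t_e|>0,\quad q_k=|t_e-t_k|\ge0.$$
Rounding $z$ and $q_k$ changes each factor by a relative amount at most $u$, so we may regard them as exact. The $q_k$ depend only on $S$ and on the choice of endpoint. The index $k=e$ contributes the factor $z$.

Divide the positive $q_k$ into groups. Each group starts at the smallest remaining value and contains all the values up to twice that one. For a group with $r$ members and largest member $h$, put $d_k=(h-q_k)/h\in[0,1/2]$ and $\theta=h/(z+h)<1$. The product over the group is
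$$\bigl((z+h)e^{-\psi}\bigr)^r,\qquad \psi=\sum_{l\ge1}\mu_l\theta^l,\qquad \mu_l=\frac1{rl}\sum_kd_k^{\,l}\le2^{-l}.$$
For every $S$ and both endpoints we store the numbers $\mu_1,\dots,\mu_L$ of each group, and the products of the $q_k$ from each group onwards. This takes $O(NL\log N)$ operations. With pairwise summation, $\mu_l$ has relative error $O((l+\log 2r)u)$.

Truncating $\psi$ after $L$ terms changes it by at most $u$. Horner's rule adds a relative error $O(lu)$ to the $l$th term, whose size is at most $2^{-l}$. Thus $\psi\in[0,\ln2]$ is obtained with absolute error $O(u\log2r)$. Evaluating $e^\psi$ by its Taylor polynomial of degree $L$ adds a relative error $O(u)$. Repeated squaring then gives the product over the group with relative error $O(ru\log2r)$, at a total cost $O(L)$.

Given $z$, locate by bisection the groups lying entirely below $uz$ and those lying entirely above $z/u$. In the former replace $z+q_k$ by $z$, and in the latter by $q_k$. The relative error is at most $u$ per factor, and these contributions are a power of $z$ and a stored product. The remaining groups start in $[uz/2,z/u]$, so there are at most $2L+2$ of them. Each $S$ therefore costs $O(L^2)$ operations. $\Box$

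\subsection{Multiplication by an admissible matrix}

Let $X$ be admissible of order $p\le2N$, a power of two. Suppose that the entries of an approximation $\widehat X$ are available at constant cost, with
\begin{equation}
|\widehat X-X|\le\delta X,\qquad \delta=O(Nu\log N). \tag{4.1}
\end{equation}
By (2.1), $\delta\log2p$ and $pu$ are as small as we need. The numbers $\alpha_i,\beta_i$ of Lemma 2.1 are found by bisection in $O(p\log2p)$ operations.

A \emph{square} of side $s=2^k$ is a rectangle $Q=I\times J$ in which $I$ and $J$ are intervals of the form $[as,(a+1)s-1]$. We write $X_Q$ for the corresponding block. Fix a vector $v$ and put $W_{ij}=X_{ij}|v_j|$.

\medskip\noindent{\bf Lemma 4.2.} {\it For a square $I\times J$ of side $s$, one can compute in $O(s\log2s)$ operations numbers $g_i$, $i\in I$, such that
$$\tfrac12\max_{j\in J}W_{ij}\le g_i\le2\max_{j\in J}W_{ij}.$$}

\noindent{\bf Proof.} The computed entries of $W$ are within a factor $\kappa=1+O(\delta+u)$ of the exact ones. Scan the middle row $i$ over the current interval of columns, initially $J$. Let $g_i$ be the largest computed entry, or $0$ if the interval is empty.

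Suppose that $g_i>0$ is attained in column $j$. Recurse on the rows above $i$ with the current columns $\le j$, and on the rows below with those $\ge j$. For $i'<i$ and a current column $j'>j$,
$$W_{i'j'}W_{ij}\le W_{i'j}W_{ij'}\le\kappa^2W_{i'j}W_{ij}.$$
So the maximum of row $i'$ decreases at most by a factor $\kappa^2$. The rows below are treated symmetrically.

If $g_i=0$, then $v_j=0$ for the current columns in $[\alpha_i,\beta_i]$. By Lemma 2.1 nothing is lost by passing the columns $<\alpha_i$ to the rows above, and the columns $>\beta_i$ to the rows below.

There are $\log2s$ levels of recursion, each of cost $O(s)$. The total loss is $\kappa^{O(\log2s)}\le2$. $\Box$

\medskip
Squares $I_1\times J_1,\dots,I_r\times J_r$ form an \emph{antichain} if $I_1<\dots<I_r$ and $J_1>\dots>J_r$. Suppose that every square is classified as \emph{easy} or \emph{hard}, and that the following conditions hold for some $\lambda\ge\log2p$ and $H\ge1$.

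\begin{itemize}
\item[(a)] Positive squares of side $1$ are easy. For a square $Q$ of side $s$, in $O(s\lambda)$ operations one can find its class and, if it is easy, multiply $X_Q$ by any vector $y$ with error at most $(\delta+O(su))X_Q|y|$.
\item[(b)] In a positive rectangle with cross ratio at most $16u^{-2}$, every antichain of hard squares has at most $H$ members.
\end{itemize}

\noindent{\bf Lemma 4.3.} {\it Under these conditions, $Xv$ can be computed in $O(Hp\lambda\log2p)$ operations with error at most $(\delta+O(pu))X|v|$.}

\medskip\noindent{\bf Proof.} Let $\omega_i=\max_jW_{ij}$, and let $h_i$ be its approximation given by Lemma 4.2 for the whole matrix. Starting with the whole matrix, process a square $Q=I\times J$ as follows.

\begin{itemize}
\item[-] Compute its numbers $g_i$. If $g_i\le uh_i$ for all $i\in I$, discard $Q$.
\item[-] Otherwise, if $Q$ is easy, add $X_Qv_J$ to the result.
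\item[-] Otherwise split $Q$ into four squares and process them.
\end{itemize}

The procedure stops at side $1$ at the latest. A discarded entry satisfies $W_{ij}\le4u\omega_i\le4u(X|v|)_i$, and a row has at most $p$ such entries. The easy squares used are disjoint, and each row receives at most $p$ contributions. The error bound follows.

To bound the cost, observe that a square which is not discarded contains an entry with $W_{ij}>u\omega_i/4$. The split squares of side $s$ on one block antidiagonal form an antichain $Q_1,\dots,Q_r$. If $r\ge2$, choose such entries $(i,j)\in Q_1$ and $(i',j')\in Q_r$. The rectangle $\Omega=[i,i']\times[j',j]$ is positive by Lemma 2.1, and
$$\chi(\Omega)=\frac{W_{ij'}W_{i'j}}{W_{ij}W_{i'j'}}\le16u^{-2}.$$
It contains $Q_2,\dots,Q_{r-1}$, so $r\le H+2$.

There are fewer than $2p/s$ block antidiagonals. Hence $O(Hp/s)$ squares of side $s$ are processed, each at cost $O(s\lambda)$. Summing over the $\log2p$ values of $s$ finishes the proof. $\Box$

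\subsection{Log-concave convolutions}

{\bf Proposition 4.4.} {\it Let $a=(a_0,\dots,a_d)$ be positive and log-concave, and known with relative error at most $\delta$, where $\delta$ is as in (4.1). Let $v$ be a real vector such that $a*v$ has length at most $p$. Then $a*v$ can be computed in $O(pL\log^22p)$ operations with error at most $(\delta+O(pu))\,a*|v|$.}

\medskip\noindent{\bf Proof.} Extend $a$ and $v$ by zeros. The matrix $X_{ij}=a_{i-j}$ is admissible by log-concavity. Call a square easy if it is positive and its computed cross ratio is at most $3$. Easy squares have $\chi\le4$, and positive hard squares have $\chi\ge2$. By (2.3), condition (b) holds with $H=2L+4$.

It remains to verify (a) with $\lambda=\log2p$. Let $Q$ be easy, of side $s\ge2$. Its entries are $a_{k+e}$, $|e|\le s-1$, for some $k$. Put
$$\rho=(a_{k+s/2}/a_k)^{2/s},\qquad f(e)=\ln\frac{a_{k+e}}{a_k\rho^e}.$$
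The function $f$ is concave and vanishes at $0$ and $s/2$. Thus $f(s-1)$ and $f(1-s)$ are nonpositive, and their sum is $-\ln\chi(Q)\ge-\ln4$. Concavity gives first $f\ge-\ln4$, and then $f(e)\le-f(-e)\le\ln4$.

Repeated square roots yield $\widehat\rho$ with relative error $O(\delta/s+u)$. Therefore the numbers
$$\widetilde a_e=\widehat a_{k+e}/(\widehat a_k\widehat\rho^{\,e})$$
lie in $[1/5,5]$. With indices local to $Q$ and $\widetilde y_j=\widehat\rho^{\,-j}y_j$, we have the exact identity
$$(\widehat X_Qy)_i=\widehat a_k\widehat\rho^{\,i}\sum_j\widetilde a_{i-j}\widetilde y_j.$$
The scalings are performed with relative error $O(su)$. We compute the sums as a cyclic convolution of length $2s$.

The roots of unity, obtained from half-angle formulas and products, have error $O(u\log2s)$. The radix-two fast Fourier transform then has relative error $\eta=O(u\log^22s)$ in the $2$-norm \cite[Thm.~24.2]{HIG02}. By the Cauchy--Schwarz inequality, the two forward transforms and the pointwise product contribute $O(\eta\|\widetilde a\|_2\|\widetilde y\|_2)$ to the error of each sum. The inverse transform contributes $O(\eta\|\widetilde a\|_2\|\widetilde y\|_1)$, because the computed transform of $\widetilde y$ is bounded by $2\|\widetilde y\|_1$. Since $\|\widetilde a\|_2=O(\sqrt s)$, the total is $O(su\|\widetilde y\|_1)$.

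For every $i$ we have $\|\widetilde y\|_1\le5\sum_j\widetilde a_{i-j}|\widetilde y_j|$. So $\widehat X_Qy$ is computed with error $O(su)\widehat X_Q|y|$, which proves (a). Now apply Lemma 4.3. $\Box$

\subsection{General totally positive matrices}

For a general basis, $M$ has no Toeplitz structure. Its minors of higher order provide a substitute.

\medskip\noindent{\bf Theorem 4.5.} {\it Let $X$ be a nonsingular TP matrix of order $N$, whose entries are known with relative error at most $u^4$. A table of $O(N^2\log N)$ numbers can be constructed in $O(N^2L\log N)$ operations with unit roundoff $u^4$, with the following property. Using the table and unit roundoff $u$, any product $Xv$ can be computed in $O(NL^4\log N)$ operations with error at most $O(Nu)X|v|$.}

\medskip\noindent{\bf Proof.} Adjoin an identity block so that the order $p$ is a power of two. The resulting matrix is TP and admissible. The table contains its rounded entries, so that $\delta=O(u)$, and the following information for each square $Q$.

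\smallskip\emph{Classification.} If $Q$ is not positive, it is hard. If it is positive with computed cross ratio greater than $3$, it is hard of \emph{type} $1$. Otherwise let $Z$ be the normalization of $X$ on $Q$. Then $1\le Z\le4$, and the computed entries of $Z$ are also at most $4$.

Apply Gaussian elimination with complete pivoting to $Z$. Let $\widehat E_k$ be the computed residual after $k$ steps, with zeros in the pivot rows and columns. Let $\pi_{k+1}$ be the largest modulus of its entries. After step $k\ge1$ proceed as follows.

\begin{itemize}
\item[-] If $\pi_{k+1}\le u$, declare $Q$ easy and stop.
\item[-] Otherwise, if $\pi_{k+1}>\pi_k/2$, declare $Q$ hard of type $k$ and stop.
\item[-] Otherwise continue.
\end{itemize}

Whenever step $k$ is performed, $u<\pi_k\le2^{3-k}$, so $k\le L+2$. A square of side $s$ thus takes $O(s^2L)$ operations and $O(s^2)$ storage. This gives the stated size and cost of the table.

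\smallskip\emph{Easy squares.} The elimination gives
$$\Bigl|Z-\sum_{l=1}^k\xi_l\zeta_l^T\Bigr|\le2u,\qquad \|\xi_l\|_\infty\le1,\qquad \sum_l\|\zeta_l\|_\infty\le\sum_l\pi_l\le8,$$
with $k\le\min(s,L+2)$. Store these vectors and the scalings, rounded to working precision. They give each component of $Zy$ with error $O(su\|y\|_1)$, in $O(sL)$ operations. Since $Z\ge1$, we have $\|y\|_1\le(Z|y|)_i$. Hence (a) holds with $\lambda=O(L)$.

\smallskip\emph{Hard squares.} Let $Q$ be declared hard of type $k$ during the elimination. Let $E_l$ be the exact residuals of $Z$ for the same pivot positions, and let $\eta_l=\max|\widehat E_l-E_l|$. Then $\eta_0=O(u^4)$.

An elimination step has the form $x-yz/w$, with $|y|,|z|\le|w|=\pi_l$ for the computed values. Within distance $\pi_l/100$ of those values, the moduli of its four partial derivatives sum to less than $5$. Thus $\eta_{l-1}\le u/100$ implies $\eta_l\le5\eta_{l-1}+O(u^4)$. Since $5^{L+2}u^4=O(u^{3/2})$, induction gives $\eta_l\le u/100$ for all $l\le k$. In particular, the first $k+1$ exact pivots have moduli at least $0.99\pi_1,\dots,0.99\pi_{k+1}$.

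Let $R,C$ be the rows and columns of the first $k-1$ pivots. Let $i<i'$ and $j<j'$ be the rows and columns of the next two. In terms of the minors of the TP matrix $Z$, the moduli of the entries of $E_{k-1}$ outside these first $k-1$ rows and columns are
$$e_{ab}=\Delta(R\cup a,C\cup b)/\Delta(R,C).$$
By (2.2), $e_{ij}e_{i'j'}-e_{ij'}e_{i'j}$ is the product of the moduli of the exact pivots $k$ and $k+1$. It is therefore at least $0.49\pi_k^2$, whereas $e_{ij}e_{i'j'}\le1.03\pi_k^2$.

Put $R^-=R\cup i$, $R^+=R\cup i'$, $C^-=C\cup j$ and $C^+=C\cup j'$. These sets have $k$ elements, satisfy $R^-\le R^+$ and $C^-\le C^+$, and
\begin{equation}
\Delta(R^-,C^-)\Delta(R^+,C^+)>\tfrac32\,\Delta(R^-,C^+)\Delta(R^+,C^-). \tag{4.2}
\end{equation}
This inequality is invariant under positive scalings. Moreover, the minor of $Z$ on the first $k$ pivot rows and columns exceeds $(u/2)^k$. A square declared hard because of its cross ratio also satisfies (4.2), with $k=1$ and its four corners.

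\smallskip\emph{Counting hard squares.} Let $\Omega$ be a positive rectangle with $\chi(\Omega)\le\Gamma=16u^{-2}$. Let $Y$ be the normalization on $\Omega$, so that $1\le Y\le\Gamma$. Every minor of $Y$ of order $k$ is less than $(2k\Gamma)^k$.

Every hard square $Q\subset\Omega$ of type $k$ contains a minor of $Y$ of order $k$ greater than $(u/8)^k$. This is clear for $k=1$. For $k>1$, the block $Y_Q$ is a row and column scaling of $Z$ with $Y_{ij}/Z_{ij}\ge1/4$, so the claim follows from the bound $(u/2)^k$ above.

These bounds and the inequalities (4.2) are finitely many strict inequalities. They remain true when $Y$ is replaced by a sufficiently close STP matrix, and we make this replacement.

Consider an antichain $Q_1,\dots,Q_r$ in $\Omega$ of hard squares of type $k$, with $r\ge3$. In $Q_1$ and $Q_r$ choose minors $\Delta(R_1,C_1)$ and $\Delta(R_r,C_r)$ greater than $(u/8)^k$. In the other squares choose the sets in (4.2). We obtain two chains,
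\begin{gather*}
R_1\le R_2^-\le R_2^+\le\dots\le R_{r-1}^-\le R_{r-1}^+\le R_r,\\
C_r\le C_{r-1}^-\le C_{r-1}^+\le\dots\le C_2^-\le C_2^+\le C_1.
\end{gather*}
By Lemma 2.2, inequality (2.3) applies to the matrix of minors indexed by these chains. Hence
$$\Bigl(\frac32\Bigr)^{r-2}\le\frac{\Delta(R_1,C_r)\Delta(R_r,C_1)}{\Delta(R_1,C_1)\Delta(R_r,C_r)}\le\Bigl(\frac{16k\Gamma}{u}\Bigr)^{2k},$$
and so $r=O(kL)$. Summing over the types $k\le L+2$ proves (b) with $H=O(L^3)$. Lemma 4.3 now gives the result. $\Box$

\section{Accurate computations with SB--Vandermonde matrices}

\subsection{Linear system solving}

The following algorithm computes and applies the factorization (3.2).

\medskip
INPUT: Nodes $0<t_0<\dots<t_n<1$ and a vector $b\in\mathbb R^N$.

OUTPUT: An approximation $\widehat x$ to $x=A^{-1}b$.

\begin{itemize}
\item[-] {\it Step 1:} Compute $w_0,\dots,w_n$ by Proposition 4.1.
\item[-] {\it Step 2:} Compute $P_S=P_{S'}P_{S''}$ for the intervals below the root, from the leaves upwards, by Proposition 4.4.
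\item[-] {\it Step 3:} Compute $y=T_1\cdots T_\ell D^{-1}\Sigma b$ from right to left, using Proposition 4.4 for the two products in (3.1).
\item[-] {\it Step 4:} Compute $\Sigma My$. For the Said--Ball basis use Propositions 3.1 and 4.4. For another totally positive basis use the table of Theorem 4.5 for $M$.
\end{itemize}

\noindent{\bf Theorem 5.1.} {\it Assume the arithmetic model of Section 2, including (2.1). Let $A$ be the collocation matrix of a totally positive basis of $\Pi_n$ on $[0,1]$ at nodes $0<t_0<\dots<t_n<1$. The algorithm computes the node-dependent parameters of (3.2) with relative error $O(Nu\log N)$, and for every $b$ it returns $\widehat x$ such that
\begin{equation}
|\widehat x-A^{-1}b|\le O(Nu\log N)\,|A^{-1}||b|. \tag{5.1}
\end{equation}
If $b$ alternates in sign, each component of the solution has relative error $O(Nu\log N)$. The number of operations is
\begin{itemize}
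\item[(i)] $O(NL^2\log^2N)$ for the Said--Ball basis, with no precomputation;
\item[(ii)] $O(NL^4\log N)$ for any totally positive basis, given the table of Theorem 4.5 for $M$, which depends only on the basis and on $u$.
\end{itemize}}

\noindent{\bf Proof.} Each $w_i$ is a product of at most two of the quantities in Proposition 4.1. Step 1 therefore costs $O(NL^2\log N)$ operations and has relative error $O(Nu\log N)$.

Let $\varepsilon_S$ be the largest relative error in the coefficients of $P_S$. For a singleton, $\varepsilon_S\le u$. Proposition 4.4 gives
$$1+\varepsilon_S\le\bigl(1+\varepsilon_{S'}+O(|S|u)\bigr)(1+\varepsilon_{S''}).$$
Taking logarithms and summing over the subtree of $S$ yields $\varepsilon_S=O(|S|u\log2|S|)$. By induction, this also verifies hypothesis (4.1) at each use of the proposition. Each level costs $O(NL\log^2N)$ operations, so Steps 2 and 3 cost $O(NL\log^3N)$.

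For the Said--Ball basis, multiplication by $M$ consists of diagonal scalings and two convolutions with the log-concave sequence $(1/e!)_{0\le e\le m}$. All these constants are computed in $O(N)$ operations with relative error $O(Nu)$. Step 4 then costs $O(NL\log^2N)$. For a general basis it costs $O(NL^4\log N)$. Since $\log N\le L$, both operation counts follow.

Every nonnegative factor $F$ in (3.2) is applied to its computed input $v$ with error at most $\varepsilon_FF|v|$. We have $\varepsilon_{D^{-1}}=O(Nu\log N)$ and $\varepsilon_M=O(Nu)$. The blocks of $T_\nu$ have order $O(N2^{-\nu})$, so $\varepsilon_{T_\nu}=O(N2^{-\nu}u\log N)$. Thus $\sum_F\varepsilon_F=O(Nu\log N)$. Induction over the factors gives
$$|\widehat x-A^{-1}b|\le\Bigl(\prod_F(1+\varepsilon_F)-1\Bigr)MT_1\cdots T_\ell D^{-1}|b|,$$
which is (5.1) by Theorem 3.2. If $b$ alternates in sign, then $\Sigma b=\pm|b|$, and hence $|A^{-1}||b|=|A^{-1}b|$. $\Box$

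\medskip
The quantity $u|A^{-1}||b|$ is exactly the largest componentwise change in the solution caused by relative perturbations of size $u$ in $b$. Thus (5.1) exceeds the uncertainty due to rounding the data only by the factor $O(N\log N)$.

\subsection{The bidiagonal decomposition and the condition number}

The parameters of the factorization in \cite{MM10} can also be obtained individually, without forming all $N^2$ of them.

\medskip\noindent{\bf Corollary 5.2.} {\it Let $A$ be an SB--Vandermonde matrix, under the hypotheses of Theorem 5.1.
\begin{itemize}
\item[(i)] After $O(NL\log N)$ operations, any entry of $\mathcal{BD}(A)$ can be computed in $O(L^2\log N)$ operations.
\item[(ii)] Any column of $A^{-1}$, and the condition number $\kappa_\infty(A)$, can be computed in $O(NL^2\log^2N)$ operations.
\end{itemize}
Every number so computed has relative error $O(Nu\log N)$.}

\medskip\noindent{\bf Proof.} The formulas (3.7)--(3.12) in the proof of Theorem 3.2 of \cite{MM10} express each entry of $\mathcal{BD}(A)$ as a product of a bounded number of factors and reciprocals of factors. These are of the following kinds: positive integers at most $2N$, nodes, binomial coefficients $c_j$, powers $(1-t_i)^e$ with $e\le N$, products $\prod_{k\le j}(1-t_k)$, and the products of Proposition 4.1.

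The $c_j$ and the products $\prod_{k\le j}(1-t_k)$ are tabulated in $O(N)$ operations, and a power costs $O(\log N)$ operations. All of them have relative error $O(Nu)$. Proposition 4.1 now proves (i).

For a column of $A^{-1}$, take a coordinate vector as $b$ in (5.1). The Said--Ball basis is nonnegative and sums to $1$ \cite{DP06}, so $\|A\|_\infty=1$. Hence $\kappa_\infty(A)=\|A^{-1}b\|_\infty$ for $b_i=(-1)^i$. $\Box$

\section{Final remarks}

Part (i) of Theorem 5.1 also holds for the Bernstein basis, for which $M$ is diagonal. It holds as well for ordinary Vandermonde matrices with positive increasing nodes, the setting of \cite{BP,HIG87}. In that case take $M=I$ and $P_S(z)=\prod_{k\in S}(t_k+z)$; the proofs are otherwise unchanged.

The improvement is asymptotic. The algorithm has not been implemented, and the quadratic algorithm of \cite{MM10} should be expected to be faster for the degrees used in geometric design. For large $N$, excluding overflow and underflow requires a wide exponent range, as it does for $\mathcal{BD}(A)$ itself. The table for a general basis takes nearly quadratic time to construct from the entries of $M$, so part (ii) of Theorem 5.1 saves work when the basis is reused. The cubic cost of accurate eigenvalue computation is not reduced here.

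\begin{thebibliography}{99}

\bibitem{AKMSW} A. Aggarwal, M. Klawe, S. Moran, P. Shor, R. Wilber, Geometric applications of a matrix-searching algorithm, Algorithmica 2 (1987) 195--208.

\bibitem{BEB} M. Bebendorf, Approximation of boundary element matrices, Numer. Math. 86 (2000) 565--589.

\bibitem{BP} \AA. Bj\"orck, V. Pereyra, Solution of Vandermonde systems of equations, Math. Comp. 24 (1970) 893--903.

\bibitem{BUI} H. D. Bui, Faster stable numerical polynomial multiplication, arXiv:2610.00387.

\bibitem{CP} J. M. Carnicer, J. M. Pe\~na, Totally positive bases for shape preserving curve design and optimality of B-splines, Comput. Aided Geom. Design 11 (1994) 633--654.

\bibitem{DKM} J. Delgado, P. Koev, A. Marco, J.-J. Mart\'{\i}nez, J. M. Pe\~na, P.-O. Persson, S. Spasov, Bidiagonal decompositions of Vandermonde-type matrices of arbitrary rank, J. Comput. Appl. Math. 426 (2023) 115064.

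\bibitem{DP06} J. Delgado, J. M. Pe\~na, On the generalized Ball bases, Adv. Comput. Math. 24 (2006) 263--280.

\bibitem{DP13} J. Delgado, J. M. Pe\~na, Accurate computations with collocation matrices of rational bases, Appl. Math. Comput. 219 (2013) 4354--4364.

\bibitem{DM} P. D\'{\i}az, E. Mainar, Total positivity of analytic bases through symmetric functions, arXiv:2601.19998.

\bibitem{GG} J. von zur Gathen, J. Gerhard, Modern Computer Algebra, 3rd ed., Cambridge University Press, 2013.

\bibitem{GS} T. N. T. Goodman, H. B. Said, Shape preserving properties of the generalised Ball basis, Comput. Aided Geom. Design 8 (1991) 115--121.

\bibitem{GR} L. Greengard, V. Rokhlin, A fast algorithm for particle simulations, J. Comput. Phys. 73 (1987) 325--348.

\bibitem{HIG87} N. J. Higham, Error analysis of the Bj\"orck--Pereyra algorithms for solving Vandermonde systems, Numer. Math. 50 (1987) 613--632.

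\bibitem{HIG02} N. J. Higham, Accuracy and Stability of Numerical Algorithms, 2nd ed., SIAM, 2002.

\bibitem{VDH} J. van der Hoeven, Making fast multiplication of polynomials numerically stable, technical report, Universit\'e Paris-Sud, 2008.

\bibitem{IM} R. Imbach, G. Moroz, Fast evaluation and root finding for polynomials with floating-point coefficients, arXiv:2302.06244.

\bibitem{KOEV05} P. Koev, Accurate eigenvalues and SVDs of totally nonnegative matrices, SIAM J. Matrix Anal. Appl. 27 (2005) 1--23.

\bibitem{KOEV07} P. Koev, Accurate computations with totally nonnegative matrices, SIAM J. Matrix Anal. Appl. 29 (2007) 731--751.

\bibitem{MPR} E. Mainar, J. M. Pe\~na, B. Rubio, Total positivity and accurate computations with Gram matrices of Said-Ball bases, Numer. Linear Algebra Appl. 30 (2023) e2521.

\bibitem{MM07} A. Marco, J.-J. Mart\'{\i}nez, A fast and accurate algorithm for solving Bernstein--Vandermonde linear systems, Linear Algebra Appl. 422 (2007) 616--628.

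\bibitem{MM10} A. Marco, J.-J. Mart\'{\i}nez, Accurate computations with Said--Ball--Vandermonde matrices, Linear Algebra Appl. 432 (2010) 2894--2908. Numbering refers to arXiv:0812.3116.

\bibitem{MM16} A. Marco, J.-J. Mart\'{\i}nez, Bidiagonal decomposition of rectangular totally positive Said--Ball--Vandermonde matrices: error analysis, perturbation theory and applications, Linear Algebra Appl. 495 (2016) 90--107.

\bibitem{PAN} V. Y. Pan, Fast approximate computations with Cauchy matrices and polynomials, Math. Comp. 86 (2017) 2799--2826.

\bibitem{PLK} N. Peres, A. R. Lee, U. Keich, Exactly computing the tail of the Poisson-binomial distribution, ACM Trans. Math. Software 47 (2021), article 35.

\bibitem{PIN} A. Pinkus, Totally Positive Matrices, Cambridge University Press, 2010.

\bibitem{SAID} H. B. Said, A generalized Ball curve and its recursive algorithm, ACM Trans. Graphics 8 (1989) 360--371.

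\end{thebibliography}

\end{document}
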